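# On Finite Termination at the Endpoint of the Entropy Smoothing Path for Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy smoothing of a vertical linear complementarity problem (VLCP) with a vertical block $P_0$ and $R_0$ matrix defines a path that ends at one particular solution. We ask which solution this is, and whether a finite algorithm can reach it. If the matrix is sufficient in a block sense defined here, the endpoint is the nucleolus of the solution set, and polynomially many linear programs lead to it from any exact solution. Sufficiency is also necessary for the endpoint to be maximally complementary for every constant vector. Without sufficiency, finite termination at the endpoint can be impossible even under strict complementarity. For a family of $7\times7$ problems with two real parameters, no algorithm using arithmetic, exponentials, logarithms, polynomial roots and exact sign tests always stops within distance $1/3$ of the endpoint. For small integer data, choosing between two given candidates for the endpoint is PosSLP-hard.

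**Mathematics Subject Classifications.** 90C33, 65K10, 68Q17

**Key words:** Ax–Schanuel theorem, Entropy function, Finite termination, Nucleolus, Sufficient matrix, Vertical linear complementarity problems

## 1. Introduction

Put $\mathcal I:=\{1,\dots,n\}$. Let $N\in R^{m\times n}$ and $q\in R^m$ consist of $n$ blocks with $m_1,\dots,m_n\ge1$ rows, and write $N^i_j$, $q^i_j$ for row $j$ of block $i$. We add to each block a row $N^i_0:=e_i^T$, $q^i_0:=0$, and call

$$s^i_j(x):=N^i_jx+q^i_j,\qquad i\in\mathcal I,\quad 0\le j\le m_i,$$

the *slacks* at $x\in R^n$. The vertical linear complementarity problem (VLCP) of Cottle and Dantzig [8] is

$$H_i(x):=\min_{0\le j\le m_i}s^i_j(x)=0\qquad\forall i\in\mathcal I. \tag{1}$$

Its solution set is denoted by $\mathcal S$. If all $m_i=1$, it is the linear complementarity problem (LCP).

The methods of Peng and Lin [20] and of Qi and Liao [21] replace $H$ by the entropy function

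$$H_i(x,\mu):=-\mu\ln\sum_{j=0}^{m_i}\exp\bigl(-s^i_j(x)/\mu\bigr),\qquad\mu>0. \tag{2}$$

The zeros $x(\mu)$ of $H(\cdot,\mu)$ form the *entropy path*, and we call its limit as $\mu\to0$ the *endpoint*. Fang, Han, Huang and Birbil [11] equipped a method of this kind with a rounding test. For a vertical block $P_0$ and $R_0$ matrix, they proved that it stops at an exact solution if the solution is unique, or if an accumulation point of the iterates is strictly complementary.

Under the first hypothesis the output must be the endpoint. Under the second, $\mathcal S$ may be large, and the test accepts any point of a face. This suggests a question that we have not found in the literature: *which solution is the entropy path heading for, and can a finite algorithm stop at that one?*

The closest earlier result concerns linear programming. Cominetti and San Martín [7] showed that the exponential penalty trajectory is, up to an exponentially small term, a straight line to a lexicographic centre of the optimal face; see [26] for explicit estimates on the entropic penalty. A general VLCP has no objective function on which to base such an analysis. Gowda and Tawhid [14] studied existence and limits of trajectories of $P_0$-equations. For sufficient LCPs, interior point paths converge to a central point of the solution set [23], and a maximally complementary solution can be found by rounding [15] or by a finitely terminating smoothing method [24]. These works do not identify the endpoint of (2).

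For vertical block $P_0$ and $R_0$ matrices we obtain the following answers.

- If $N$ is sufficient (Definition 2.2), the endpoint is the solution that lexicographically maximizes the sorted slacks. A finite algorithm computes it (Theorems 3.1 and 4.1).
- The endpoint is maximally complementary for every $q$ if and only if $N$ is sufficient (Theorem 3.2).
- There is a family of column sufficient LCPs with real data and strictly complementary endpoints on which no finite algorithm finds the endpoint, even with exact arithmetic, exponentials, logarithms and polynomial roots (Theorem 5.1). In particular, no test built from these operations can make the method of [11] always stop there.
- For LCPs with integer entries of absolute value at most 3, locating the endpoint is PosSLP-hard, even when it is one of two given strictly complementary solutions (Theorem 5.2).

Section 2 collects definitions and establishes the path. Section 3 identifies the endpoint for sufficient matrices, and Section 4 computes it. The negative results are proved in Section 5.

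## 2. Basic concepts and properties

Let $\bar N\in R^{(n+m)\times n}$ be the matrix of all rows $N^i_j$, including $j=0$. Vectors in $R^{n+m}$ are split into blocks $z^i=(z^i_0,\dots,z^i_{m_i})$. A block *straddles* if $\min_jz^i_j\le0\le\max_jz^i_j$. It is *one-signed* if $z^i\ge0$ or $z^i\le0$.

A *selection* $\sigma$ picks an index $\sigma(i)\in\{0,\dots,m_i\}$ in each block, and $N_\sigma$ is the square matrix with rows $N^i_{\sigma(i)}$. A *weight* $\lambda$ is a block vector whose blocks are probability vectors, and $N(\lambda)$ has rows $\sum_j\lambda^i_jN^i_j$.

**DEFINITION 2.1.** $N$ is a *vertical block $P_0$-matrix* if every representative submatrix, that is, every $N_\sigma$ with all $\sigma(i)\ge1$, is a $P_0$-matrix. It is a *vertical block $R_0$-matrix* if $\mathcal S=\{0\}$ for $q=0$.

When both properties hold, $\mathcal S$ is nonempty and compact for every $q$ [11, Lemma 4.2].

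**DEFINITION 2.2.** $N$ is *sufficient* if it has the following two properties.

(C) If all blocks of $\bar Nv$ straddle, then all of them are one-signed.

(R) If $y^T\bar N=0$ and all blocks of $y$ are one-signed, then each block of $y$ has at most one nonzero entry.

For square $N$, the blocks in (C) are $(v_i,(Nv)_i)$, and those in (R) have the form $(-(N^Tw)_i,w_i)$. So (C) and (R) are then the column and row sufficiency of Cottle, Pang and Venkateswaran [9]. Other extensions of these notions appear in [12, 13].

**DEFINITION 2.3.** A solution is *strictly complementary* if each block has exactly one zero slack. It is *maximally complementary* if every slack that is positive at some solution is positive at it. It is a *nucleolus* if its list of slacks, sorted increasingly, is lexicographically largest over $\mathcal S$.

The last notion is Schmeidler's [22]. A nucleolus exists if $\mathcal S$ is nonempty and compact. When two sorted lists are compared, entries common to both may be deleted without affecting the outcome.

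By (2), the path is defined by

$$\sum_{j=0}^{m_i}\exp\bigl(-s^i_j(x)/\mu\bigr)=1\qquad\forall i\in\mathcal I. \tag{3}$$

All slacks are therefore positive on it, and

$$s^i_j=-\mu\ln\Bigl(1-\sum_{l\ne j}\exp(-s^i_l/\mu)\Bigr). \tag{4}$$

**LEMMA 2.1.** *Let $N$ be a vertical block $P_0$-matrix, and let $\mathcal S$ be nonempty and bounded. For small $\mu>0$, (3) has a unique solution $x(\mu)$. There are $x^*\in\mathcal S$, $d\in R^n$ and $\delta>0$ such that*

$$x(\mu)=x^*+\mu d+O(e^{-\delta/\mu}).$$

*Proof.* By multilinearity, $\det N(\lambda)=\sum_\sigma\det N_\sigma\prod_i\lambda^i_{\sigma(i)}$. Each $\det N_\sigma$ is a principal minor of a representative submatrix, and $\sigma\equiv0$ gives 1. Thus $N(\lambda)$ is nonsingular for $\lambda>0$. The Jacobian of $H(\cdot,\mu)$ is such a matrix.

If $x$ and $x'$ solve (3), each block of $\bar N(x-x')$ is zero or has entries of both signs. Then $N(\lambda)(x-x')=0$ for some $\lambda>0$, so $x=x'$.

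Let $\Omega:=\{x:\operatorname{dist}(x,\mathcal S)\le1\}$. We have $|H_i(x)-H_i(x,\mu)|\le\mu\ln(m_i+1)$, and $H$ has no zero on $\partial\Omega$. For small $\mu$, the minimum of $\|H(\cdot,\mu)\|^2$ over $\Omega$ is therefore attained in the interior. The minimizer is a zero because the Jacobian is nonsingular.

Put $\tau:=e^{-1/\mu}$ and $u_k:=e^{-x_k(\mu)/\mu}$. Then $u(\tau)$ is the unique positive solution of

$$\sum_j\tau^{q^i_j}\prod_ku_k^{N^i_{jk}}=1\qquad\forall i\in\mathcal I,$$

so it is definable in the real field with all power functions. By Miller's theorem [19], a function of $\tau$ definable in that structure either vanishes for all small $\tau>0$ or is asymptotic to $c\tau^r$ with $c\ne0$. Apply this to $u_k$, and then to $u_k/(c_k\tau^{r_k})-1$. We obtain $u_k=c_k\tau^{r_k}(1+O(\tau^\delta))$ with $\delta>0$. Taking logarithms gives the expansion, and $H(x^*)=0$ follows in the limit. □

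Similar tameness arguments have been used for Gibbs measures [5] and for central paths [1].

**LEMMA 2.2.** *Suppose that (C) holds.*

(i) *$N$ is a vertical block $P_0$-matrix.*

(ii) *If $x,x'\in\mathcal S$, all blocks of $\bar N(x'-x)$ straddle, and each block has a slack that vanishes at both points. Hence $\mathcal S$ is convex.*

(iii) *If $N(\lambda)v=0$, then $N^i_jv=0$ whenever $\lambda^i_j>0$.*

*Proof.* (i) Otherwise there are a representative submatrix $M$ and $v\ne0$ with $v_i(Mv)_i<0$ whenever $v_i\ne0$. Then $\bar Nv$ violates (C).

(ii) The vector $z=s(x')-s(x)$ is nonnegative where $s(x)$ vanishes and nonpositive where $s(x')$ vanishes. So its blocks straddle, and by (C) they are one-signed. If $z^i\ge0$, a slack of block $i$ that vanishes at $x'$ also vanishes at $x$. The other case is symmetric.

(iii) Each block of $\bar Nv$ has weighted average zero, so it straddles. By (C) it is one-signed, and the claim follows. □

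## 3. The endpoint for sufficient matrices

The next lemma turns a direction inside $\mathcal S$ into a linear relation among slacks with the same sign pattern. For square matrices, a related perturbation of such directions is used in [10, Theorem 1.4].

**LEMMA 3.1.** *Let $N$ be sufficient, and let all blocks of $z=\bar Nv$ straddle. Put $T:=\{i:z^i\ne0\}$, and let $\varepsilon_i=\pm1$ be the sign of block $i\in T$. Then each block $i\in T$ has exactly one zero entry, say at $j_i$, and there are numbers $y_i$ with*

$$\sum_{i\in T}y_iN^i_{j_i}=0,\qquad\varepsilon_iy_i>0\quad\forall i\in T. \tag{5}$$

*Proof.* By (C), every block of $z$ is one-signed and has a zero entry. Let $\lambda^i$ be uniform on the zero entries of $z^i$, and put $A:=N(\lambda)$. Then $Av=0$.

We claim that some $y$ satisfies $y^TA=0$ and $\varepsilon_iy_i>0$ on $T$. If not, Motzkin's transposition theorem gives $w$ such that $r:=Aw$ is nonzero, vanishes outside $T$, and satisfies $\varepsilon_ir_i\ge0$ on $T$. Consider $z':=\bar N(w-tv)$ for large $t$. Its $i$th block has $\lambda^i$-average $r_i$, so it straddles if $r_i=0$. If $r_i\ne0$, this block has an entry of sign $\varepsilon_i$ in the support of $\lambda^i$, and an entry of sign $-\varepsilon_i$ wherever $z^i_j\ne0$. This contradicts (C).

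Now apply (R) to the vector with blocks $y_i\lambda^i$. It shows that $y_i=0$ whenever $z^i$ has two or more zero entries. That cannot happen for $i\in T$, and it does happen for every $i\notin T$. □

**THEOREM 3.1.** *Let $N$ be sufficient, and let $\mathcal S$ be nonempty and bounded. Then the nucleolus is unique, and it is the endpoint of the entropy path.*

*Proof.* The endpoint $x^*$ exists by Lemmas 2.1 and 2.2(i). Let $\hat x$ be any nucleolus, and suppose that $v:=\hat x-x^*\ne0$. By Lemma 2.2(ii), Lemma 3.1 applies to $v$, and for $i\in T$ the slack $s^i_{j_i}$ vanishes at $x^*$ and $\hat x$. Put $T_\pm:=\{i\in T:\varepsilon_i=\pm1\}$. From (5),

$$\sum_{i\in T_+}|y_i|\,s^i_{j_i}(x)=\sum_{i\in T_-}|y_i|\,s^i_{j_i}(x)\qquad\forall x\in R^n. \tag{6}$$

Since $T\ne\emptyset$ and slacks are positive on the path, both $T_+$ and $T_-$ are nonempty. Define

$$g_\pm(x):=\min\{s^i_j(x):i\in T_\pm,\ j\ne j_i\}.$$

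The slacks in these two minima are exactly those that differ between $x^*$ and $\hat x$. Those in $g_-$ are smaller at $\hat x$. As $\hat x$ is a nucleolus,

$$\min\{g_+(x^*),g_-(x^*)\}\le g_-(\hat x)<g_-(x^*).$$

Consequently $0\le g_+(x^*)<g_-(x^*)$.

We evaluate (6) at $x(\mu)$ by means of (4). Since $-\ln(1-\rho)\ge\rho$, the left side is at least $c_1\mu\exp(-g_+(x(\mu))/\mu)$. Since $g_-(x^*)>0$ and $-\ln(1-\rho)\le2\rho$ on $[0,1/2]$, the right side is at most $c_2\mu\exp(-g_-(x(\mu))/\mu)$ for small $\mu$. Here $c_1,c_2>0$ are constants. Thus

$$g_-(x(\mu))-g_+(x(\mu))\le\mu\ln(c_2/c_1).$$

Letting $\mu\to0$ gives $g_-(x^*)\le g_+(x^*)$, a contradiction. □

Relation (6) plays the part of Kohlberg's balancing criterion [16]. The sizes of the $y_i$ disappear in the limit, which explains why the endpoint depends only on the slack vectors of the solutions.

**THEOREM 3.2.** *For a vertical block $P_0$ and $R_0$ matrix $N$, the following are equivalent.*

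(a) *$N$ is sufficient.*

(b) *For every $q$, the set $\mathcal S$ is convex and the endpoint is its nucleolus.*

(c) *For every $q$, the endpoint is maximally complementary.*

*Proof.* Theorem 3.1 and Lemma 2.2(ii) show that (a) implies (b). If a nucleolus of a convex set $\mathcal S$ were not maximally complementary, its midpoint with a suitable solution would have fewer zero slacks. So (b) implies (c).

Assume (c). Any $t\in R^{n+m}$ equals $s(\bar x)$ for some $q$ and $\bar x$: take $\bar x_i=t^i_0$ and $q^i_j=t^i_j-N^i_j\bar x$. We proceed in three parts.

(i) *Property (C) holds.* This part is the classical convexity argument of [9]. Suppose that all blocks of $z=\bar Nv$ straddle and block $k$ has entries of both signs. Take $t^i_j:=\max\{-z^i_j,0\}$, except that $t^k_j:=1$ when $z^k_j=0$. Then $\bar x$ and $\bar x+v$ are solutions, and each slack of block $k$ is positive at one of them. No solution is then maximally complementary, contrary to (c).

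(ii) *For any $\sigma$ and $k$, at most one row of block $k$ of $\bar N$ lies in the span of the rows $N^i_{\sigma(i)}$, $i\ne k$.* Suppose that rows $j\ne j'$ both do. Let $t$ be 0 at $(k,j)$, $(k,j')$ and all $(i,\sigma(i))$ with $i\ne k$, and 1 elsewhere. Then $\bar x\in\mathcal S$. By (c), the slacks that equal 1 at $\bar x$ have positive limits along the path. By (4), $s^i_{\sigma(i)}(x(\mu))=o(\mu)$ for $i\ne k$. The functions $s^k_j$ and $s^k_{j'}$ are linear combinations of these slacks, so they are also $o(\mu)$. Two terms in equation $k$ of (3) then tend to 1, which is impossible.

(iii) *Property (R) holds.* For a weight $\lambda$, let $G$ be the set of blocks in which $\lambda$ has at least two positive entries, and let $Y$ be the left kernel of $N(\lambda)$. Property (R) says that, for every $\lambda$, all vectors in $Y$ vanish on $G$. We use induction on $|G|$, the case $G=\emptyset$ being trivial.

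Fix $k\in G$. For each $j$ with $\lambda^k_j>0$, let $A_j$ be $N(\lambda)$ with row $k$ replaced by $N^k_j$, and let $Y_j$ be its left kernel. By induction, $Y_j$ vanishes on $G\setminus\{k\}$. If $Y_j$ does not vanish at $k$, then $N^k_j$ is in the span of the rows that $\lambda$ selects outside $G$. By (ii), this occurs for at most one $j$. For any other $j$, the space $Y_j$ vanishes on $G$, and hence $Y_j\subseteq Y$. Lemma 2.2(iii) gives $\ker N(\lambda)\subseteq\ker A_j$, so $\dim Y_j\ge\dim Y$. Therefore $Y=Y_j$. □

**EXAMPLE 3.1.** The LCP

$$\min\{x_1,x_2\}=0,\qquad\min\{x_2,\,1-x_1+x_2\}=0$$

has a positive semidefinite $R_0$-matrix and $\mathcal S=[0,1]\times\{0\}$. By Theorem 3.1, its endpoint is $(1/2,0)$.

Now replace the first minimum by $\min\{x_1,x_2,x_2\}$. Neither $\mathcal S$ nor the representative submatrix changes. However, the first equation of (3) gives $e^{-x_2/\mu}<1/2$, and the second then forces $x_1(\mu)>1$. The endpoint moves to $(1,0)$. Thus even positive semidefiniteness of all representative submatrices cannot replace Definition 2.2.

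## 4. Proposed algorithm

For a selection $\sigma$, put $X(\sigma):=\{x:s(x)\ge0,\ s^i_{\sigma(i)}(x)=0\ \forall i\in\mathcal I\}\subseteq\mathcal S$. Step 1 below is a standard rounding device [11, 18], and Step 3 is the scheme of Maschler, Peleg and Shapley [17]. Step 2 connects them by recovering all of $\mathcal S$ from one solution.

**ALGORITHM 4.1.**

*Step 1.* Run Algorithm 3.1 of [11]. At each iterate, let $\sigma$ select a smallest slack in each block, and test whether $X(\sigma)\ne\emptyset$. As soon as that algorithm stops or this test succeeds, take the resulting solution $\bar x$.

*Step 2.* Put $J_i:=\{j:s^i_j(\bar x)=0\}$ and

$$K:=\{y\in R^{n+m}:\ y^T\bar N=0,\ \ y^i_j=0\text{ for }j\notin J_i,\ \ y^i\ge0\text{ if }|J_i|\ge2\}.$$

If $|J_i|\ge2$ and $y^i_j>0$ for some $y\in K$ and some $j$, set $\sigma(i):=j$. Otherwise choose any $\sigma(i)\in J_i$. Set $X_0:=X(\sigma)$ and $r:=0$.

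*Step 3.* If $X_r$ is a point, output it. Otherwise let $F_r$ index the slacks that are not constant on $X_r$, and compute

$$t_r:=\max_{x\in X_r}\ \min_{(i,j)\in F_r}s^i_j(x).$$

Let $X_{r+1}$ be the set of maximizers, increase $r$, and repeat Step 3.

**THEOREM 4.1.** *If $N$ is a sufficient vertical block $R_0$-matrix, Algorithm 4.1 terminates at the endpoint. More generally, if $N$ is sufficient and $\mathcal S$ is nonempty and bounded, Steps 2 and 3 lead from any $\bar x\in\mathcal S$ to the endpoint by $O(n(n+m))$ linear programs. For rational $N$, $q$ and $\bar x$, these two steps take polynomial time.*

*Proof.* For vertical block $P_0$ and $R_0$ matrices, the algorithm of [11] either stops at a solution or produces a bounded sequence whose accumulation points are solutions [11, Theorems 3.1 and 4.2]. In the latter case, take a convergent subsequence on which $\sigma$ is constant. Its limit lies in $X(\sigma)$, so the test succeeds. Hence Step 1 is finite.

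All vectors in the convex cone $K$ have one-signed blocks. By (R), applied to sums of such vectors, at most one $j$ qualifies in each block in Step 2.

We show that $X_0=\mathcal S$. Let $x\in\mathcal S$, and apply Lemma 3.1 to $v=x-\bar x$. If $i\notin T$, then $s^i_{\sigma(i)}(x)=0$ at once. If $i\in T$, Lemma 2.2(ii) gives $j_i\in J_i$ and $s^i_{j_i}(x)=0$. If moreover $|J_i|\ge2$, then $z^i_j=s^i_j(x)>0$ for the other $j\in J_i$, so $\varepsilon_i=1$. The vector with entries $y_i$ at the positions $(i,j_i)$, and zeros elsewhere, therefore belongs to $K$. It follows that $j_i=\sigma(i)$ for all $i\in T$, and $x\in X_0$.

On $X_r$ the slacks outside $F_r$ do not affect the lexicographic order, so the nucleolus remains in $X_{r+1}$. Some slack in $F_r$ equals $t_r$ on all of $X_{r+1}$, since otherwise averaging would improve $t_r$. Thus the dimension drops in each round, and there are at most $n$ rounds. By Theorem 3.1 the output is the endpoint. Step 2 and each round need $O(n+m)$ linear programs.

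Finally, $(t_0,\dots,t_r)$ is the lexicographic maximum of $(\theta_0,\dots,\theta_r)$ over the polyhedron

$$\{(x,\theta):x\in X_0,\ s^i_j(x)\ge\theta_p\text{ for }(i,j)\in F_p,\ 0\le p\le r\}.$$

The maximizers form a bounded face, which contains a vertex. Hence all $t_r$ have polynomial encoding length. □

We make no claim about the number of iterations in Step 1.

## 5. Obstructions to finite termination

Step 1 finds an exact solution for every vertical block $P_0$ and $R_0$ matrix. We now show that passing from it to the endpoint can be impossible or hard.

All problems in this section are LCPs, and $w,x,y$ denote single variables. We write $w\perp f$ for the condition $\min\{w,f\}=0$. A problem is built by appending components of the forms

$$w\perp w+h \tag{7}$$

and

$$x\perp y+f,\qquad y\perp y+L-ax\qquad(a>0), \tag{8}$$

where $h$ and $f$ are affine functions of earlier variables. Its matrix is block triangular, with diagonal blocks $(1)$ and $\left(\begin{smallmatrix}0&1\\-a&1\end{smallmatrix}\right)$. These blocks are $P_0$- and $R_0$-matrices, and hence so is the whole matrix.

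Let $\tau:=e^{-1/\mu}$. Along the path, we say that a function $f$ *carries* $\varphi\in R$ if $f/(\mu\tau)\to\varphi$. We say that $h$ *stores* $\xi>0$ if $h=1-\mu\ln\xi+o(\mu)$. Let $\eta(a)\in(0,1)$ be the root of $\eta(1+\eta)^a=1$. It is strictly decreasing in $a$.

**LEMMA 5.1.**

(i) *In (7), if $h$ stores $\xi$, then $w$ carries $\xi$.*

(ii) *In (8), if $L=1+a$ and $f$ carries 1, then $x\to1$ and $y$ carries $\eta(a)$.*

(iii) *In (8), let $a=1$ and $L=3$, and let $f$ carry $\varphi$. Then $y\to0$ and the limit of $x$ lies in $[1,2]$. If $\varphi>0$, then $x$ stores $\varphi$. If $\varphi<0$, then $x\to2$.*

*In each case the component is strictly complementary at the endpoint.*

*Proof.* For (7), equation (3) gives $w=\mu\ln(1+e^{-h/\mu})$, which proves (i). For (8) it gives $y=\mu\ln(1+e^{(ax-L)/\mu})$ and

$$\Phi(x):=-\ln(1-e^{-x/\mu})-\ln(1+e^{(ax-L)/\mu})=f/\mu.$$

The function $\Phi$ is strictly decreasing on $x>0$, so we can locate $x$ by comparison.

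In case (ii), $\Phi(1-\mu\ln\xi)/\tau\to\xi-\xi^{-a}$ for each $\xi>0$, and this limit is strictly increasing in $\xi$. Hence $x$ stores the root of $\xi-\xi^{-a}=1$, and $y$ carries $\xi^{-a}=\xi-1=\eta(a)$.

In case (iii), for each $\xi>0$,

$$\Phi(1-\mu\ln\xi)/\tau\to\xi,\qquad\Phi(2+\mu\ln\xi)/\tau\to-\xi.$$

This yields the statements about $x$, and hence $y\to0$.

Finally, $w+h$, $x$ and $y+L-ax$ have limits of at least 1, which gives strict complementarity. □

### Case 1: Real data

An *elementary algorithm* is a real-number program in the sense of [4], with finitely many real constants and unrestricted loops, that may use the following operations:

- the four arithmetic operations, and branching on the exact sign of a number;
- the exponential, and the logarithm of a positive number;
- the $k$th smallest real root of a monic polynomial with nonzero discriminant.

Evaluating (2), taking Newton steps and solving linear programs are all possible in this model. In particular, the method of [11] and Algorithm 4.1 are elementary.

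For $a,b>0$, consider

$$\begin{aligned}
w&\perp w+1,\\
x_1&\perp y_1+w,& y_1&\perp y_1+1+a-ax_1,\\
x_2&\perp y_2+w,& y_2&\perp y_2+1+b-bx_2,\\
x_3&\perp y_3+y_1-2y_2,& y_3&\perp y_3+3-x_3.
\end{aligned}\tag{9}$$

By Lemma 5.1, $y_1-2y_2$ carries $\eta(a)-2\eta(b)$. The endpoint therefore satisfies

$$x_3^*=1\ \text{ if }\eta(a)>2\eta(b),\qquad x_3^*=2\ \text{ if }\eta(a)<2\eta(b). \tag{10}$$

The two regions are separated by the curve

$$\gamma(r):=\Bigl(-\frac{\ln(2r)}{\ln(1+2r)},\ -\frac{\ln r}{\ln(1+r)}\Bigr),\qquad0<r<\tfrac12 .$$

A jump is no obstacle in itself, because exact sign tests are available. We shall show that no elementary test detects this curve. The tool is the following theorem of Ax [3, Theorem 3]; its use against closed forms is in the spirit of [6].

*If $f_1,\dots,f_p$, $p\ge1$, are real analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants, then $R(f_1,e^{f_1},\dots,f_p,e^{f_p})$ has transcendence degree at least $p+1$ over $R$.*

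**LEMMA 5.2.** *Let $g$ be a real analytic germ at $\gamma(r_0)$, obtained from $a$, $b$ and constants by finitely many of the operations above, each applicable at $\gamma(r_0)$. If $g\circ\gamma$ vanishes near $r_0$, then $g=0$.*

*Proof.* Write $\bar g:=g\circ\gamma$ for germs at $\gamma(r_0)$. Given germs $t_1,t_2,\dots$, let $\mathcal R_k$ be the ring of analytic germs that are algebraic over $R(a,b,t_1,\dots,t_k)$. Arithmetic and root extraction do not leave this ring. We can therefore choose the $t_k$ so that $g$ lies in some $\mathcal R_k$, and each $t_k\notin\mathcal R_{k-1}$ is the exponential or logarithm of an element of $\mathcal R_{k-1}$. Define $f_k$ so that one of $f_k,e^{f_k}$ is $t_k$ and the other is that element.

Put $\ell_0:=\ln r$, $\ell_1:=\ln(1+r)$, $\ell_2:=\ln(1+2r)$ and $K_k:=R(\bar a,\bar b,\bar t_1,\dots,\bar t_k)$. Note that

$$\ell_1=-\ell_0/\bar b,\qquad\ell_2=-(\ell_0+\ln2)/\bar a. \tag{11}$$

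We prove two assertions by induction on $k$.

$(A_k)$ The germs $\ell_0,\ell_1,\ell_2,\bar f_1,\dots,\bar f_k$ are linearly independent over $\mathbb Q$ modulo constants.

$(B_k)$ The germs $r,\ell_0,\bar a,\bar b,\bar t_1,\dots,\bar t_k$ are algebraically independent over $R$.

A nonzero $h\in\mathcal R_k$ satisfies a polynomial equation over $R[a,b,t_1,\dots,t_k]$ with nonzero constant term. So $(B_k)$ implies that $\bar h$ is nonzero and algebraic over $K_k$. In particular, restriction to $\gamma$ is then injective on $\mathcal R_k$, and the lemma follows.

Differentiation proves $(A_0)$. Suppose that $(A_k)$ holds, together with $(B_j)$ for $j<k$. By (11), the $k+3$ germs in $(A_k)$ and their exponentials are algebraic over $K_k(r,\ell_0)$. By Ax's theorem, this field has transcendence degree at least $k+4$. This is $(B_k)$.

It remains to derive $(A_k)$ from $(A_{k-1})$ and $(B_{k-1})$. If it fails, then $\bar f_k=\bar h+\Lambda$, where

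$$h=c+\sum_{j<k}c_jf_j,\qquad\Lambda=\nu_0\ell_0+\nu_1\ell_1+\nu_2\ell_2,$$

with $c$ real and $c_j,\nu_i$ rational. Both $h$ and $e^h$ lie in $\mathcal R_{k-1}$, as does one of $f_k,e^{f_k}$. Hence one of $\Lambda,e^\Lambda$ is algebraic over $K_{k-1}$.

Suppose that $\nu\ne0$. By (11), $\Lambda$ is an affine function of $\ell_0$ over $K_0$, with nonzero slope $\nu_0-\nu_1/\bar b-\nu_2/\bar a$. Also, a power of $e^\Lambda$ is a nonconstant rational function of $r$. So $\ell_0$ or $r$ is algebraic over $K_{k-1}$, contrary to $(B_{k-1})$.

Thus $\nu=0$ and $\bar f_k=\bar h$. Apply injectivity on $\mathcal R_{k-1}$ to $f_k-h$ or to $e^{f_k}-e^h$, whichever lies in that ring. It gives $f_k=h$. Then $t_k\in\mathcal R_{k-1}$, a contradiction. □

**THEOREM 5.1.** *For all $a,b>0$, the matrix of (9) is a column sufficient $P_0$ and $R_0$ matrix, and the endpoint is strictly complementary. No elementary algorithm halts on every input $(a,b)\in(0,\infty)^2$ with an output within $1/3$ of $x_3^*$.*

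*Proof.* The $P_0$ and $R_0$ properties were noted above, and Lemma 5.1 gives strict complementarity. Suppose that each variable in (9), multiplied by the linear part of its partner, is nonpositive. The first product gives $w=0$. Next, $x_1y_1\le0$ and $y_1^2\le ax_1y_1$ give $y_1=0$. In the same way $y_2=0$, and then $y_3=0$. All products vanish, so the matrix is column sufficient.

Suppose that an algorithm as described exists. A run executes a finite list of operations, and there are countably many such lists. For each list, the inputs on which its operations are applicable form an open set, and every computed value $g$ is analytic there. Each function $g\circ\gamma$ has at most countably many isolated zeros. We can thus choose $r_0\in(0,1/2)$ that is not an isolated zero of any of them.

Consider the run on $\gamma(r_0)$. A tested value that is nonzero at this point keeps its sign nearby. If a tested value $g$ is zero there, then $g\circ\gamma$ vanishes near $r_0$. By Lemma 5.2, $g$ vanishes on a neighborhood of $\gamma(r_0)$ in the plane.

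All nearby inputs therefore follow the same run, and the output is continuous at $\gamma(r_0)$. But by (10), every neighborhood of this point contains inputs with output at most $4/3$ and inputs with output at least $5/3$. This is a contradiction. □

The theorem shows that (R) cannot be dropped from Theorem 4.1. It also separates the entropy path from the central path $x_is_i=\mu$ of an LCP. In fixed dimension, the limit of the latter, where it exists, is a semialgebraic function of the data. By quantifier elimination, an elementary algorithm computes it.

### Case 2: Integer data

The problem PosSLP asks whether an integer, computed from 1 by a given straight-line program with operations $+,-,\times$, is positive. It was introduced in [2], where the sum of square roots problem is reduced to it. No polynomial-time algorithm for it is known.

**THEOREM 5.2.** *From an instance of PosSLP one can construct in polynomial time an LCP and two strictly complementary solutions $p'$ and $p''$ with the following properties.*

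(i) *The matrix is a $P_0$ and $R_0$ matrix, and all data are integers of absolute value at most 3.*

(ii) *The points $p'$ and $p''$ differ in one coordinate, where they equal 1 and 2.*

(iii) *The endpoint is $p'$ if the given integer is positive, and $p''$ otherwise.*

*Proof.* As in [25], we first remove subtraction. Represent each intermediate value as a difference of two positive integers, starting from $1=2-1$. This gives a program of linear size, using only $+$ and $\times$, with two gates $P$ and $Q$ whose values differ by the given integer.

For each gate $g$, with value $\xi_g>0$, we append a variable $w_g$ of type (7) and a pair $(x_g,y_g)$ of type (8) with $a=1$, $L=3$.

- For the initial gate $g_0$, append $w_{g_0}$ with $h=1$, and then the pair with $f=w_{g_0}$.
- If $g$ is the sum of $g'$ and $g''$, append the pair with $f=w_{g'}+w_{g''}$, and then $w_g$ with $h=x_g$.
- If $g$ is their product, append $w_g$ with $h=x_{g'}+x_{g''}-1$, and then the pair with $f=w_g$.

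In the last case, $h$ stores the product of the numbers stored by $x_{g'}$ and $x_{g''}$. By induction and Lemma 5.1, $w_g$ carries $\xi_g$ and $x_g$ stores $\xi_g$ for every gate.

Append a final pair $(x,y)$ with $a=1$, $L=3$ and $f=2w_P-2w_Q-w_{g_0}$. This function carries the odd integer $2(\xi_P-\xi_Q)-1$, which is positive exactly when $\xi_P>\xi_Q$.

At the endpoint, $w_g=y_g=y=0$ and $x_g=1$ for all $g$. By Lemma 5.1(iii), $x=1$ if $\xi_P>\xi_Q$, and $x=2$ otherwise. Let $p'$ and $p''$ be these two points. Substitution shows that both are strictly complementary solutions, and (i) is clear from the construction. □

## 6. Conclusion

For vertical block $P_0$ and $R_0$ matrices, stopping at an exact solution and stopping at the solution selected by the entropy function are different problems. If the matrix is sufficient, the selected solution is the nucleolus, and linear programming reaches it from any other solution. Outside this class, the endpoint can depend on numbers encoded in exponentially small slacks. It can then be beyond every elementary algorithm for real data, and PosSLP-hard to locate for integer data, although it is strictly complementary. We do not know the exact complexity of the integer problem, or whether it remains PosSLP-hard for column sufficient matrices.
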